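\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\sg}{sg}

\title{Iterated conjugates of self-conjugate representations of a
maximal monotone operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
By a theorem of Svaiter, every maximal monotone operator on a real Banach
space has a self-conjugate convex representation. For a subdifferential more
is true: all iterated conjugates of the Fenchel--Young function are
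self-conjugate as well. We show that in general self-conjugacy can stop at any
prescribed stage. In every nonreflexive space and for every $k\geq0$, we
construct a maximal monotone operator which has a representation that is
self-conjugate together with its first $k$ conjugates, but has no
representation whose $(k+1)$-st conjugate is self-conjugate. The operator has
full domain and bounded range, and it is of type (D), as are all its extensions
to the higher duals. For continuous linear monotone operators only the extreme
cases occur, and weak compactness decides between them.
\\
\\
2020 Mathematics Subject Classification: 47H05, 46B10
\\
\\
{\sc keywords:} maximal monotone operators, conjugation, higher duals,
type (D), reflexivity
\end{abstract}

\section{Introduction}

Throughout, $X$ is a real Banach space, $Z:=X\times X^*$, and operators
$T:X\tos X^*$ are regarded as subsets of $Z$. For $z=(x,x^*)$ and $w=(y,y^*)$
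put
\[ \pi(z):=\la x,x^*\ra,\qquad \Phi(z,w):=\la x,y^*\ra+\la y,x^*\ra .\]
Thus $T$ is \emph{monotone} when $\pi(z-w)\geq0$ for all $z,w\in T$, and
\emph{maximal monotone} when, in addition, no larger set is monotone.

Fitzpatrick~\cite{fitz} associated with a maximal monotone $T$ the nonempty
family $\ch(T)$ of its \emph{convex representations}. These are the lower
semicontinuous convex functions $g$ on $Z$ with $g\geq\pi$ everywhere and
$g=\pi$ on $T$. Each of them satisfies $T=\{g=\pi\}$. The Fenchel conjugate
$g^*$ is defined on $Z^*=X^*\times X^{**}$. To compare it with $g$, set
\[ \iota:Z\to Z^*,\quad \iota(x,x^*):=(x^*,x),\qquad
 \J g(z):=g^*(\iota z)=\sup_{w\in Z}\ \Phi(z,w)-g(w).\]
Burachik and Svaiter~\cite{bs} showed that $\J$ maps $\ch(T)$ into itself. We
call $g$ \emph{self-conjugate} if $g=\J g$, and \emph{additive} if
$g\geq\J g$, that is, if
\[ g(z)+g(w)\geq\Phi(z,w)\qquad\forall z,w\in Z .\]
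Taking $z=w$ shows that additive functions majorize $\pi$.

Svaiter~\cite{sv} proved that $\ch(T)$ always has additive elements, and that
each of them majorizes a self-conjugate element of $\ch(T)$. Related existence
results are due to Penot~\cite{penot} and Ghoussoub~\cite{gh}. Explicit
constructions, under additional hypotheses, were later given
in~\cite{pz,bw,bmrt}, and Bauschke, Wang and Yao~\cite{bwy} showed that
uniqueness fails already on the real line.

The equation $g=\J g$ involves $g^*$ only on $\iota Z$, which is a proper
subspace of $Z^*$ unless $X$ is reflexive. The example that motivated~\cite{sv}
satisfies much more. If $f$ is proper, convex and lower semicontinuous, the
conjugate of the Fenchel--Young function $f(x)+f^*(x^*)$ is
$f^*(x^*)+f^{**}(x^{**})$. This is the Fenchel--Young function of $f^*$, so it
is self-conjugate on $X^*\times X^{**}$, and the argument can be repeated
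indefinitely. We ask how much of this can be added to Svaiter's theorem.

Write $X^{(p)}$ for the $p$-th dual of a space, $L^{(p)}$ for the $p$-th
adjoint of a bounded linear map, and $g^{(p)}$ for the $p$-th conjugate of a
function. Since $Z^{(p)}=X^{(p)}\times X^{(p+1)}$, the symbols $\pi$, $\Phi$,
$\iota$ and $\J$ make sense on every $Z^{(p)}$. Define the \emph{order} of a
maximal monotone operator by
\[ \ord T:=\sup\{p\geq0\,|\, g^{(p)}\mbox{ is self-conjugate for some }
 g\in\ch(T)\}.\]
Svaiter's theorem gives $\ord T\geq0$. Subdifferentials have infinite order. So
do all maximal monotone operators on a reflexive space, because $\iota$ is then
an isomorphism preserving $\Phi$.

One obstruction to a large order is already understood. It concerns the
operators of \emph{type (D)}, introduced by Gossez~\cite{go71}. All we need
about this class is contained in two results of Marques Alves and
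Svaiter~\cite{mas1,mas2,mas3,mas4}.
\begin{itemize}
\item[(A)] If $g$ is proper, convex and lower semicontinuous on $Z$, $g\geq\pi$
 and $g^*\geq\pi$, then $\{g=\pi\}$ is maximal monotone of type (D).
\item[(B)] If $T$ is maximal monotone of type (D), then $\iota T$ is contained
 in exactly one maximal monotone operator $T':X^*\tos X^{**}$, and
 $g^*\in\ch(T')$ for every $g\in\ch(T)$.
\end{itemize}
We say that $T$ is \emph{hereditarily of type (D)} if $T,T',T'',\dots$ are all
of type (D). By (A), (B) and Proposition~\ref{pr:two} below, operators of
infinite order have this property. Hence the linear examples of
Gossez~\cite{go72} and of Bueno and Svaiter~\cite{bueno}, in which type (D)
fails for $T$ or for $T'$, have finite order.

For an operator that is hereditarily of type (D) this obstruction is absent.
Every iterated conjugate of every representation represents the corresponding
extension, and each extension has self-conjugate representations of its own.
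Our aim is to prove that, even so, Svaiter's bound cannot be improved and no
finite order implies the next one: \emph{in every nonreflexive space, every
integer $k\geq0$ is the order of an operator which is hereditarily of type (D)
and has full domain and bounded range}. This is Theorem~\ref{th:main}. We know
of no earlier example, in any space, of an operator of finite order that is
hereditarily of type (D). In Section~\ref{sec:app} we apply the theorem to
enlargements, and we compute the order of every continuous linear monotone
operator.

The construction borrows several known devices. These are James's
characterization of reflexivity~\cite{james}, the sign matrix of
Gossez~\cite{go72}, Ghoussoub's representation of a subdifferential plus a skew
map~\cite{gh}, and the Arens extension of a bilinear form~\cite{arens}.
Interlaced tuples of integers were used to detect nonreflexivity by
Kalton~\cite{kalton}, in a different problem.

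\section{Proof of the Main Theorem}

We begin by relating consecutive conjugates.

\begin{proposition}\label{pr:two}
Let $g$ be proper, convex and lower semicontinuous on $Z$.
\begin{itemize}
\item[\rm(a)] If $g^*$ is self-conjugate, then so is $g$.
\item[\rm(b)] If $g$ is additive, then $\J(g^*)\geq g^*$.
\item[\rm(c)] If $g$ and $g^*$ are additive, then both are self-conjugate.
\end{itemize}
\end{proposition}
\begin{proof}
The map $\iota\circ\iota$ is the canonical embedding of $Z$ in $Z^{**}$, so
\begin{equation}\label{eq:restr}
 \J(g^*)\circ\iota=g,\qquad g^*\circ\iota=\J g .
\end{equation}
This gives (a). If $\J g\leq g$, then for $w\in Z^*$
\[ \J(g^*)(w)\geq\sup_{z\in Z}\ \Phi(w,\iota z)-g^*(\iota z)
 \geq\sup_{z\in Z}\ \la z,w\ra-g(z)=g^*(w),\]
which is (b). Under the hypotheses of (c), $g^*$ is self-conjugate by (b), and
then $g$ is self-conjugate by (a).
\end{proof}

For the rest of this section $X$ is nonreflexive and $k\geq0$ is fixed. Put
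\[ j:=\lceil (k+1)/2\rceil,\qquad \theta:=(-1)^k,\qquad \Lambda:=2(j+1)^2 .\]
Thus $k+1=2j-1$ if $\theta=1$, and $k+1=2j$ if $\theta=-1$. By James's
theorem~\cite{james} there are bounded sequences $(x_n)$ in $X$ and $(x_m^*)$
in $X^*$, indexed by $\N=\{1,2,\dots\}$, such that
\begin{equation}\label{eq:james}
 \la x_n,x_m^*\ra=1\ \mbox{ if } m\leq n,\qquad
 \la x_n,x_m^*\ra=0\ \mbox{ if } m>n .
\end{equation}
Define $P:X\to\ell^\infty$ by $Px:=(\la x,x_m^*\ra)_m$, and let $y_n:=Px_n$.
The sequence $(y_n)$ lies in $c_0$, is bounded and converges coordinatewise.
Hence it is weakly Cauchy.

A \emph{word} over a totally ordered set $\Gamma$ consists of a sign
$\sigma=\pm1$ and some letters from $\Gamma$. There are two kinds, which we
keep distinct also when $j=1$:
\begin{itemize}
\item \emph{short} words $a=(\sigma;\gamma_1)$, of length $|a|=1$ and cost
 $c(a)=j+1$;
\item \emph{long} words $a=(\sigma;\gamma_1\leq\dots\leq\gamma_j)$, of length
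 $|a|=j$ and cost $c(a)=j^2$.
\end{itemize}
Let $\W$ be the set of words over $\N$, and let $E:=\ell^1(\W)$, with unit
vectors $e_a$. We regard $c$ as a linear functional on $E$. Define bounded
linear maps $Q:E\to X$, $R:E\to\ell^\infty$ and a bounded closed convex set
$U\subset E$ by
\[ Qe_a:=\sigma\sum_{i=1}^{|a|}(-1)^{i-1}x_{\gamma_i},\qquad R:=PQ,\qquad
 U:=\Big\{u\geq0\,\Big|\,\sum_a|a|\,u_a\leq j\Big\}.\]
Let $\sg(\alpha,\beta)$ be $1$, $0$ or $-1$ according as $\alpha>\beta$,
$\alpha=\beta$ or $\alpha<\beta$. For words $a,b$ with first letters
$\alpha,\beta$ put
\begin{equation}\label{eq:s}
 s(a,b):=\begin{cases}
 \theta\sg(\alpha,\beta)&\mbox{if $a,b$ are long and have opposite signs,}\\
 0&\mbox{otherwise.}\end{cases}
\end{equation}
This matrix defines a skew map $S:E\to E^*$ through
$\la v,Su\ra=\sum_{a,b}s(a,b)u_av_b$. Finally, with $\delta_U$ the indicator
function of $U$, define the convex functions
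\begin{align*}
 F(x,u)&:=\Lambda\|Px-Ru\|_\infty+c(u)+\delta_U(u),\\
 H(x,x^*)&:=\inf_{u\in E}\ F(x,u)+F^*(x^*,-Su).
\end{align*}
Our operator will be represented by the lower semicontinuous hull of $H$.

The first task is to compute the conjugates of $H$. Let $U^{(0)}:=U$, and let
$U^{(2r+2)}$ be the weak$^*$ closure of $U^{(2r)}$ in $E^{(2r+2)}$. By
Fenchel--Rockafellar duality, $(N\circ L+G)^{**}=N^{**}\circ L^{**}+G^{**}$
whenever $N$ is convex and continuous, $L$ is bounded and linear, and $G$ is
proper, convex and lower semicontinuous. Therefore
\begin{equation}\label{eq:F}
 F^{(2r)}(x,u)=\Lambda\|P^{(2r)}x-R^{(2r)}u\|+c^{(2r)}(u)+\delta_{U^{(2r)}}(u).
\end{equation}
Given $p\geq0$, let $r=\lceil p/2\rceil$. A point $z\in Z^{(p)}$ has one
component in $X^{(2r)}$, which we call its \emph{even} component. The other one
is its \emph{odd} component. Define bilinear forms on $E^{(2r)}$ by
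\[ B_{2r}(u,v):=\la v,S^{(2r)}u\ra,\qquad
 B_{2r-1}(u,v):=-B_{2r}(v,u)\quad(r\geq1).\]

\begin{proposition}\label{pr:conj}
Let $r=\lceil p/2\rceil$, and let $z\in Z^{(p)}$ have even component $x$ and
odd component $\xi$. Then $H^{(p)}(z)=\inf_{u\in U^{(2r)}}G_p(z,u)$, where
\[ G_p(z,u):=\sup_{y\in X^{(2r)},\ v\in U^{(2r)}}
 \la y,\xi\ra+F^{(2r)}(x,u)-F^{(2r)}(y,v)-B_p(u,v).\]
\end{proposition}
\begin{proof}
We use the following form of Fenchel duality. Let $f_i$ be proper, convex and
lower semicontinuous on a product $Y_i\times E_i$ of Banach spaces, $i=1,2$,
and let $L:E_1\to E_2$ be bounded and linear. If $f_2(0,\cdot)$ is finite, then
the conjugate of $(\eta_1,\eta_2)\mapsto\inf_u f_1(\eta_1,u)+f_2(\eta_2,Lu)$ is
\begin{equation}\label{eq:fd}
 (q_1,q_2)\mapsto\inf_{v\in E_2^*}\ f_1^*(q_1,-L^*v)+f_2^*(q_2,v).
\end{equation}
To check this, fix $(q_1,q_2)$ and consider the convex function
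\[ \psi(e):=\inf_{\eta_1,\eta_2,u}\ f_1(\eta_1,u)+f_2(\eta_2,Lu+e)
 -\la\eta_1,q_1\ra-\la\eta_2,q_2\ra .\]
The value to be computed is $-\psi(0)$, and $\psi^*(v)$ is the expression
minimized in~\eqref{eq:fd}. Since $f_2(0,\cdot)$ is continuous, $\psi$ is
bounded above near $0$. So either $\psi$ is finite and continuous at $0$, or
$\psi(0)=-\infty$. In both cases $-\psi(0)=\inf\psi^*$.

By~\eqref{eq:F}, $F^{(2r+1)}(0,\cdot)$ is finite for every $r$. Hence we may
apply~\eqref{eq:fd} repeatedly, always with an odd conjugate of $F$ as $f_2$.
This gives
\begin{align*}
 H^{(2r-1)}(\xi,x)&=\inf_{u\in E^{(2r)}}\
   F^{(2r)}(x,u)+F^{(2r-1)}(\xi,S^{(2r-1)}u),\\
 H^{(2r)}(x,\xi)&=\inf_{u\in E^{(2r)}}\
   F^{(2r)}(x,u)+F^{(2r+1)}(\xi,-S^{(2r)}u).
\end{align*}
Now express $F^{(2r-1)}$ (by the Fenchel--Moreau theorem) and $F^{(2r+1)}$ (by
definition) as suprema involving $F^{(2r)}$, and use
$\la S^{(2r-1)}u,v\ra=B_{2r}(v,u)$.
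\end{proof}

The spaces $E^{(2r)}$ are very large. However, as far as $R$, $c$ and $S$ are
concerned, passing to the bidual only adds one letter to the alphabet. Let
\[ \Gamma_r:=\{1<2<3<\dots<\omega_r<\omega_{r-1}<\dots<\omega_1\},\]
so that the newest letter $\omega_r$ comes directly after the integers. Let
$\W_r$ be the set of words over $\Gamma_r$, and define the set
$U_r\subset\ell^1(\W_r)$ and the functional $c$ as before. Define a bilinear
form $s_r$ on $\ell^1(\W_r)$ by the matrix~\eqref{eq:s}, with one change:
\begin{equation}\label{eq:tie}
 \sg(\omega_i,\omega_i):=-1,\qquad i=1,\dots,r .
\end{equation}

\begin{proposition}\label{pr:model}
For each $r\geq0$ there are vectors $y_{\omega_1},\dots,y_{\omega_r}$ in
$(\ell^\infty)^{(2r)}$ and a bounded linear map
$\Pi_r:E^{(2r)}\to\ell^1(\W_r)$ such that $\Pi_rU^{(2r)}=U_r$ and
\[ c^{(2r)}=c\circ\Pi_r,\qquad R^{(2r)}=R_r\Pi_r,\qquad
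 B_{2r}(u,v)=s_r(\Pi_ru,\Pi_rv).\]
Here $R_re_a:=\sigma\sum_i(-1)^{i-1}y_{\gamma_i}$ for a word $a\in\W_r$ with
sign $\sigma$ and letters $\gamma_i$.
\end{proposition}
\begin{proof}
For $r=0$ take the identity. Suppose that the claim holds for $r$. In the order
topology, $\Gamma_{r+1}$ is compact, the integers converge to $\omega_{r+1}$,
and all other points are isolated. With letterwise convergence among words of
the same kind and sign, $K:=\W_{r+1}$ is a countable compact space in which
$\W_r$ is dense. In particular $C(K)^*=\ell^1(K)$. Let $\Pi_{r+1}$ be the
adjoint of the map $\phi\mapsto\Pi_r^*(\phi|_{\W_r})$, so that
\begin{equation}\label{eq:star}
 \la\Pi_r^*(\phi|_{\W_r}),u\ra=\sum_{a\in K}\phi(a)\,(\Pi_{r+1}u)_a
 \qquad\forall\phi\in C(K),\ u\in E^{(2r+2)} .
\end{equation}
This map is weak$^*$ continuous and extends $\Pi_r$. So it sends the weak$^*$
compact set $U^{(2r+2)}$ onto the weak$^*$ closure of $U_r$ in $C(K)^*$, which
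is $U_{r+1}$. Taking $\phi=c$ in~\eqref{eq:star} gives the formula for
$c^{(2r+2)}$.

The sequence $(y_n)$ is weakly Cauchy in $Y:=(\ell^\infty)^{(2r)}$. Let
$y_{\omega_{r+1}}$ be its weak$^*$ limit in $Y^{**}$, and embed the earlier
vectors canonically in $Y^{**}$. For $q\in Y^*$, the function
$\phi(a)=\la q,R_{r+1}e_a\ra$ is continuous on $K$, and
$\Pi_r^*(\phi|_{\W_r})=R^{(2r+1)}q$. Hence~\eqref{eq:star} gives the formula
for $R^{(2r+2)}$.

Now take $u,v\in E^{(2r+2)}$ and let $\nu=\Pi_{r+1}v$. For each $a\in\W_r$ the
row $s_{r+1}(a,\cdot)$ is continuous on $K$, and so is any absolutely summable
combination of such rows. By~\eqref{eq:star}, for $u'\in E^{(2r)}$,
\[ \la u',S^{(2r+1)}v\ra=\la B_{2r}(u',\cdot),v\ra=s_{r+1}(\Pi_ru',\nu).\]
That is, $S^{(2r+1)}v=\Pi_r^*(\phi|_{\W_r})$ with $\phi=s_{r+1}(\cdot,\nu)$.
Every column $s_{r+1}(\cdot,b)$, $b\in K$, is continuous on $K$. When $b$
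starts with $\omega_{r+1}$, this is due to~\eqref{eq:tie}. So $\phi\in C(K)$,
and~\eqref{eq:star} yields
\[ B_{2r+2}(u,v)=\la S^{(2r+1)}v,u\ra=s_{r+1}(\Pi_{r+1}u,\nu).\qedhere\]
\end{proof}

For $u\in U^{(2r)}$, let $m_i^\pm(u)\geq0$ be the mass that $\Pi_ru$ gives to
the long words of sign $\pm$ with first letter $\omega_i$. Skewness of $s_r$
fails only through~\eqref{eq:tie}. Hence, for $r=\lceil p/2\rceil$ and
$u,v\in U^{(2r)}$,
\begin{equation}\label{eq:defect}
 B_p(u,v)+B_p(v,u)=-2(-1)^{p+k}\,d(u,v),
\end{equation}
where
\[ d(u,v):=\sum_{i=1}^r m_i^+(u)m_i^-(v)+m_i^-(u)m_i^+(v)\geq0 .\]
The costs were chosen so that it pays to cancel letters whenever this is
possible.

\begin{proposition}\label{pr:reduce}
Let $r=\lceil p/2\rceil$. For each $u\in U^{(2r)}$ there is
$\hat u\in U^{(2r)}$ such that
\begin{equation}\label{eq:gain}
 F^{(2r)}(x,u)-F^{(2r)}(x,\hat u)\geq|B_p(u,v)-B_p(\hat u,v)|
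\end{equation}
for all $x\in X^{(2r)}$ and $v\in U^{(2r)}$, and
$m_i^+(\hat u)\,m_i^-(\hat u)=0$ for all $i$. If $r<j$, one can have
$m_i^+(\hat u)=m_i^-(\hat u)=0$ for all $i$.
\end{proposition}
\begin{proof}
Call the short words $((-1)^{i-1}\sigma;\gamma_i)$, $i=1,\dots,j$, the
\emph{pieces} of the long word $(\sigma;\gamma_1,\dots,\gamma_j)$. A long word
and the sum of its pieces have the same image under $R_r$. We modify the
measure $\mu=\Pi_ru$ as follows.

Suppose that $r<j$. A long word starting with some $\omega_i$ has all its $j$
letters in $\{\omega_1,\dots,\omega_r\}$. So two consecutive letters coincide,
and the corresponding pieces cancel under $R_r$. Replace each such word by its
other $j-2$ pieces, giving each piece the mass of the word. Per unit of mass
replaced, the cost drops by $j^2-(j-2)(j+1)=j+2$.

Suppose that $r\geq j$. For each $i$ let $t_i=\min\{m_i^+(u),m_i^-(u)\}$. From
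the long words starting with $\omega_i$, take a portion of mass $t_i$ of the
positive ones and a portion of mass $t_i$ of the negative ones. Replace each
word in these portions by its last $j-1$ pieces. The omitted pieces have total
image $t_iy_{\omega_i}-t_iy_{\omega_i}=0$. Per unit of mass replaced, the cost
drops by $j^2-(j-1)(j+1)=1$.

In both cases the total length does not increase, so the new measure $\hat\mu$
belongs to $U_r$. Moreover $R_r\hat\mu=R_r\mu$ and $c(\mu)-c(\hat\mu)\geq t$,
where $t$ is the mass of the long words replaced. Any $\nu\in U_r$ gives mass
at most $1$ to long words. Hence $|s_r(\mu-\hat\mu,\nu)|\leq t$ and
$|s_r(\nu,\mu-\hat\mu)|\leq t$. By Proposition~\ref{pr:model} and~\eqref{eq:F},
any $\hat u\in U^{(2r)}$ with $\Pi_r\hat u=\hat\mu$ has the required
properties.
\end{proof}

\begin{proposition}\label{pr:ineq}
We have $H^{(p)}\geq\pi$ for every $p\geq0$, and $H^{(p)}$ is additive for
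$0\leq p\leq k$.
\end{proposition}
\begin{proof}
Let $r=\lceil p/2\rceil$, let $z,w\in Z^{(p)}$ have even components $x,y$, and
let $u,v\in U^{(2r)}$. Use $(y,\hat v)$ in the supremum defining $G_p(z,u)$,
and $(x,\hat u)$ in the one defining $G_p(w,v)$. Then~\eqref{eq:gain}
and~\eqref{eq:defect} give
\begin{align*}
 G_p(z,u)+G_p(w,v)\geq{}&\Phi(z,w)
   +F^{(2r)}(x,u)-F^{(2r)}(x,\hat u)-B_p(u,\hat v)\\
 &\phantom{\Phi(z,w)}+F^{(2r)}(y,v)-F^{(2r)}(y,\hat v)-B_p(v,\hat u)\\
 \geq{}&\Phi(z,w)-B_p(\hat u,\hat v)-B_p(\hat v,\hat u)\\
 ={}&\Phi(z,w)+2(-1)^{p+k}\,d(\hat u,\hat v).
\end{align*}
Take first $w=z$ and $v=u$. Since $d(\hat u,\hat u)=0$, we get
$G_p(z,u)\geq\pi(z)$, and so $H^{(p)}\geq\pi$ by Proposition~\ref{pr:conj}.

Now let $p\leq k$. If $r<j$, then $d(\hat u,\hat v)=0$. If $r\geq j$, then
$2j-1\leq p\leq k\leq2j-1$, so $p=k$ and the last term is nonnegative. In both
cases, taking infima over $u$ and $v$ shows that $H^{(p)}$ is additive.
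\end{proof}

Let $h$ be the lower semicontinuous hull of $H$ in the norm topology, and define
\[ T:=\{z\in Z\,|\,h(z)=\pi(z)\}.\]
We have $h^{(p)}=H^{(p)}$ for $p\geq1$. Since $\pi$ and $\Phi$ are norm
continuous, Proposition~\ref{pr:ineq} holds for $h$ as well. Also
$h(0)\leq F(0,0)+F^*(0,0)=0$, so $h$ is proper. By (A), $T$ is maximal
monotone, and $h\in\ch(T)$. To control \emph{all} the representations of $T$,
we need explicit points in its graph.

\begin{proposition}\label{pr:points}
There is a bounded family of points
$z_{\mathbf n}=(x_{\mathbf n},\xi_{\mathbf n})\in Z$, indexed by the tuples
$\mathbf n=(n_1<\dots<n_j)$ in $\N$, such that $\pm z_{\mathbf n}\in T$,
$\pi(z_{\mathbf n})=j^2$, and $\la x_{\mathbf m},\xi_{\mathbf n}\ra=-j^2-1$
whenever
\begin{equation}\label{eq:inter}
\begin{array}{ll}
 n_1<m_1<n_2<\dots<n_j<m_j,&\mbox{in case }\theta=-1,\\
 m_1<n_1<m_2<\dots<m_j<n_j,&\mbox{in case }\theta=1 .
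\end{array}
\end{equation}
\end{proposition}
\begin{proof}
Fix $\mathbf n$ and a sign $\sigma$, and let $a$ be the long word
$(\sigma;\mathbf n)$. Cut $\N$ at $n_1,\dots,n_j$ into consecutive intervals
$I_0,\dots,I_j$, and choose numbers $\lambda_0,\dots,\lambda_j$, as follows.
\begin{itemize}
\item If $\theta=-1$, then $n_i$ is the last point of $I_{i-1}$, and
 $\lambda_j=j+1$.
\item If $\theta=1$, then $n_i$ is the first point of $I_i$ (so $I_0$ may be
 empty), and $\lambda_0=j+1$.
\end{itemize}
All other $\lambda_i$ are equal to $j$. Let
$\phi(n):=-\theta\sigma(-1)^i\lambda_i$ for $n\in I_i$, let $\phi(0):=0$, and
put
\[ \xi:=\sum_{m\geq1}\big(\phi(m)-\phi(m-1)\big)\,x_m^* .\]
This is a finite sum, and the moduli of its coefficients add up to at most
$(j+1)+j(2j+1)\leq\Lambda$. Using also~\eqref{eq:james}, we get
\begin{equation}\label{eq:xi}
 \la x_n,\xi\ra=\phi(n)\quad\forall n\in\N,\qquad
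 \la y,\xi\ra\leq\Lambda\|Py\|_\infty\quad\forall y\in X.
\end{equation}
We claim that
\begin{equation}\label{eq:feas}
 \la Qe_b,\xi\ra\leq c(b)+s(a,b)\qquad\forall b\in\W .
\end{equation}
For short words this holds because $|\phi|\leq j+1$. For a long word
$b=(\tau;m_1,\dots,m_j)$, the left-hand side is the sum of the $j$ terms
$\tau(-1)^{i-1}\phi(m_i)$, each of modulus $j$ or $j+1$. If some term is
negative, the sum is at most $(j-1)(j+1)-j<j^2-1$, and~\eqref{eq:feas} holds.

Suppose that all terms are positive. Then the index of the interval containing
$m_i$ increases by an odd number at each step. As these indices lie between $0$
and $j$, they are either $0,\dots,j-1$ or $1,\dots,j$. One of these two
patterns is that of $a$. For it, $\tau=\sigma$, $s(a,b)=0$, and the sum is
$j^2$. For the other one, $\tau=-\sigma$, $s(a,b)=\theta\sg(n_1,m_1)=1$, and
the sum is $j^2+1$. This proves~\eqref{eq:feas}. The same computation shows
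that $\la Qe_a,\xi\ra=j^2$, and that $\la Qe_b,\xi\ra=j^2+1$ if
$b=(-\sigma;\mathbf m)$ and~\eqref{eq:inter} holds.

By~\eqref{eq:xi} and~\eqref{eq:feas}, for $y\in X$ and $v\in U$,
\[ \la y,\xi\ra-\la v,Se_a\ra-F(y,v)\leq\la Qv,\xi\ra-\la v,Se_a\ra-c(v)\leq0 .\]
So $F^*(\xi,-Se_a)\leq0$, and $h(Qe_a,\xi)\leq F(Qe_a,e_a)=j^2=\la Qe_a,\xi\ra$.
Hence $(Qe_a,\xi)\in T$. Changing $\sigma$ changes the sign of this point. Let
$z_{\mathbf n}$ be the point obtained for $\sigma=1$.
\end{proof}

\begin{theorem}\label{th:main}
Let $X$ be a nonreflexive real Banach space and let $k\geq0$. There is a
maximal monotone operator $T:X\tos X^*$ with the following properties.
\begin{itemize}
\item[\rm(i)] $T$ has domain $X$ and bounded range, and it is hereditarily of
 type (D).
\item[\rm(ii)] For some $g\in\ch(T)$, the functions $g^{(0)},\dots,g^{(k)}$ are
 all self-conjugate.
\item[\rm(iii)] There is a point $\bar z\in Z^{(k+1)}$ such that
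 \[ g^{(k+1)}(\bar z)+g^{(k+1)}(-\bar z)\leq\Phi(\bar z,-\bar z)-2
 \qquad\forall g\in\ch(T).\]
\end{itemize}
In particular, $\ord T=k$.
\end{theorem}
\begin{proof}
Take $T$ and $h$ as above.

(i) All the functions $h^{(p)}$ majorize $\pi$. By (A), (B) and induction,
$h^{(p)}$ represents the $p$-th extension of $T$, and this extension is of type
(D). Since $F(y,0)=\Lambda\|Py\|_\infty$, the function $h$ is infinite outside
$X\times C$, where $C$ is the closed ball of radius $\Lambda\|P\|$ in $X^*$. So
the range of $T$ lies in $C$. By the Debrunner--Flor lemma (see~\cite{phelps}),
given a monotone subset of $X\times C$ and $x\in X$, some point
$(x,x^*)\in X\times C$ can be added to it without destroying monotonicity. As
$T$ is maximal, its domain is $X$.

(ii) For $k=0$ this is Svaiter's theorem. For $k\geq1$ take $g=h$, and apply
Propositions~\ref{pr:ineq} and~\ref{pr:two}(c) to consecutive conjugates.

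(iii) All limits below are taken along a fixed free ultrafilter on $\N$. Let
$Y$ be a Banach space, and let $(\eta_m)\subset Y$ and $(q_n)\subset Y^*$ be
bounded, with weak$^*$ limits $\eta\in Y^{**}$ and $q\in Y^{***}$. Then
\begin{equation}\label{eq:order}
 \la\eta,q\ra=\lim_n\lim_m\la\eta_m,q_n\ra .
\end{equation}

Suppose that $k+1=2j$. Starting from $z_{\mathbf n}$, take the weak$^*$ limit
over $n_j$ in $Z^{(2)}$, then the weak$^*$ limit over $n_{j-1}$ in $Z^{(4)}$,
and so on. After $j$ steps we reach a point $\bar z\in Z^{(k+1)}$.
Applying~\eqref{eq:order} $j$ times, and then Proposition~\ref{pr:points} with
$\theta=-1$, we obtain
\[ \pi(\bar z)=\lim_{n_1}\lim_{m_1}\cdots\lim_{n_j}\lim_{m_j}
 \la x_{\mathbf m},\xi_{\mathbf n}\ra=-j^2-1 .\]

Suppose that $k+1=2j-1$. Take first the weak$^*$ limit of $\iota z_{\mathbf n}$
over $n_j$ in $Z^{(1)}$, and then continue in $Z^{(3)},Z^{(5)},\dots$ as
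before. Again we reach a point $\bar z\in Z^{(k+1)}$. In the first step the
functionals converge weak$^*$ in $X^*$ itself, so their limit is the inner one
in the pairing. The same is true in the other steps, by~\eqref{eq:order} with
$Y$ an odd dual of $X$. Proposition~\ref{pr:points} with $\theta=1$ gives
\[ \pi(\bar z)=\lim_{m_1}\lim_{n_1}\cdots\lim_{m_j}\lim_{n_j}
 \la x_{\mathbf m},\xi_{\mathbf n}\ra=-j^2-1 .\]

Now let $g\in\ch(T)$. Since $\J g\in\ch(T)$ too, we have
$g(\pm z_{\mathbf n})=g^*(\pm\iota z_{\mathbf n})=j^2$. Every conjugate is
weak$^*$ lower semicontinuous, and $g^{(p+2)}$ extends $g^{(p)}$. So the upper
bound $j^2$ survives each of the limits, and $g^{(k+1)}(\pm\bar z)\leq j^2$. On
the other hand, $\Phi(\bar z,-\bar z)=-2\pi(\bar z)=2j^2+2$. This proves (iii).

By (iii), no $g^{(k+1)}$ with $g\in\ch(T)$ is self-conjugate. By
Proposition~\ref{pr:two}(a), no later conjugate is self-conjugate either.
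Together with (ii), this gives $\ord T=k$.
\end{proof}

The case $k=0$ yields a characterization of reflexivity. A real Banach space is
reflexive if and only if every maximal monotone operator on it that is
hereditarily of type (D) has a representation with a self-conjugate conjugate.

\section{Application}\label{sec:app}

Each $g\in\ch(T)$ defines an \emph{enlargement} of $T$~\cite{bs}, namely
\[ T_g^\ve:=\{z\in Z\,|\,g(z)\leq\pi(z)+\ve\},\qquad\ve\geq0 .\]
The function $g$ is additive exactly when
\begin{equation}\label{eq:add}
 z_1\in T_g^{\ve_1},\ z_2\in T_g^{\ve_2}\ \Rightarrow\
 \pi(z_1-z_2)\geq-(\ve_1+\ve_2).
\end{equation}
In~\cite{sv}, the enlargements given by self-conjugate functions are proposed
as the closest analogues of the $\ve$-subdifferential $\partial_\ve f$.
Conjugation turns $\partial_\ve f$ into $\partial_\ve f^*$, which again
satisfies~\eqref{eq:add}. For any $T$ of type (D), conjugation turns $T_g^\ve$
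into an enlargement of $T'$, by (B). For the operator of Theorem~\ref{th:main}
with $k=0$, this enlargement violates~\eqref{eq:add}, whatever $g$ is chosen.

The same example bears on uniqueness. Say that $\tilde g\in\ch(T')$
\emph{extends} $g$ if $\tilde g\circ\iota=g$.

\begin{proposition}\label{pr:unique}
Let $T$ be maximal monotone of type (D), and let $g\in\ch(T)$ be
self-conjugate. Then $g$ has a self-conjugate extension in $\ch(T')$. This
extension is unique if and only if $g^*$ is self-conjugate.
\end{proposition}
\begin{proof}
Let $\rho:=\J(g^*)$, which belongs to $\ch(T')$ by (B).
Proposition~\ref{pr:two}(b) gives $\J\rho\leq g^*\leq\rho$, so $\rho$ is
additive. Also $\rho\circ\iota=g$, by~\eqref{eq:restr}.

Let $\tilde g\in\ch(T')$ be self-conjugate with $\tilde g\circ\iota\leq g$.
Restricting the supremum that defines $\J\tilde g$ to $\iota Z$, we get
$\tilde g\geq g^*$. Applying $\J$, we get
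\[ g^*\leq\tilde g\leq\rho,\]
and hence $\tilde g\circ\iota=g$. So the self-conjugate extensions of $g$ are
precisely the self-conjugate elements of $\ch(T')$ below $\rho$. One exists by
Svaiter's theorem, and it is unique if $g^*=\rho$.

If $g^*\neq\rho$, then $g^*$ is not additive. Choose $w_1,w_2\in Z^*$ with
\[ g^*(w_1)+g^*(w_2)<\Phi(w_1,w_2).\]
Let $\rho_i$ be obtained from $\rho$ by lowering its value at $w_i$ to
$g^*(w_i)$. This function is additive, because $\rho=\J(g^*)$ and $g^*\geq\pi$.
Its closed convex hull lies between $\J\rho_i$ and $\rho_i$, and has the same
image under $\J$ as $\rho_i$. So the hull is an additive element of $\ch(T')$.
By Svaiter's theorem, it majorizes a self-conjugate extension $\tilde g_i$ of
$g$. Since $\tilde g_1(w_1)+\tilde g_2(w_2)<\Phi(w_1,w_2)$ and $\tilde g_1$ is
additive, $\tilde g_1\neq\tilde g_2$.
\end{proof}

Thus, for $k=0$, the operator of Theorem~\ref{th:main} extends uniquely at each
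passage to the next dual, while every one of its self-conjugate representations
has more than one self-conjugate extension to $X^*\times X^{**}$.

Finally, we show that the finite positive orders cannot be attained by
continuous linear operators. The relation between the adjoint of the skew part,
type (D) and weak compactness was studied by Bauschke and Borwein~\cite{bb}.
The point here is that no choice of representation, quadratic or not, can make
up for a skew part that is not weakly compact.

\begin{theorem}\label{th:linear}
Let $A:X\to X^*$ be continuous, linear and monotone. Then $\ord A=\infty$ if
$A$ is weakly compact, and $\ord A=0$ otherwise.
\end{theorem}
\begin{proof}
Write $A=C+D$, with $C$ symmetric and $D$ skew. Then $C=V^*V$, where $V$ maps
$X$ onto a dense subspace of a Hilbert space. So $C$ is weakly compact, and $A$
is weakly compact if and only if $D$ is. Let $f(x):=\frac12\|Vx\|^2$.

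Suppose that $D$ is weakly compact. Consider Ghoussoub's
representation~\cite{gh} of $A$, namely $g(x,x^*):=f(x)+f^*(x^*-Dx)$. Direct
calculation gives
\begin{align*}
 g^*(x^*,u)&=f^{**}(u)+f^*(x^*+D^*u),\\
 g^{**}(u,\xi)&=f^{**}(u)+f^{***}(\xi-D^{**}u).
\end{align*}
The first formula shows that $g$ is self-conjugate, since $D^*=-D$ on $X$. By
Gantmacher's theorem, $D^{**}$ is weakly compact and takes values in $X^*$. So
the form $\la v,D^{**}u\ra$ is separately weak$^*$ continuous on $X^{**}$.
Being skew on $X$, it is skew on $X^{**}$. Hence $g^{**}$ has the same form as
$g$, with $f^{**}$ and $D^{**}$ in place of $f$ and $D$. By induction every
$g^{(2r)}$ is self-conjugate, and $\ord A=\infty$.

Conversely, suppose that $\ord A\geq1$. By Proposition~\ref{pr:two}(a), $g^*$
is additive for some $g\in\ch(A)$. For $v\in X^{**}$ put
$w_v:=((C-D)^*v,v)\in Z^*$. The function $v\mapsto g^*(w_v)$ is convex and
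weak$^*$ lower semicontinuous. At $x\in X$ its value is $\J g(x,Ax)=2f(x)$.
Hence
\[ g^*(w_v)\leq2f^{**}(v)=\|V^{**}v\|^2\qquad\forall v\in X^{**}.\]
Additivity at the pairs $(w_v,w_v)$ and $(w_v,-w_v)$ gives
$|\pi(w_v)|\leq\|V^{**}v\|^2$. Since $\pi(w_v)=\|V^{**}v\|^2-\la D^*v,v\ra$, we
obtain
\[ |\la D^*v,v\ra|\leq2\|V^{**}v\|^2 .\]
Replace $v$ by $v-x$, with $x\in X$. The left-hand side does not change,
because $D$ is skew. The right-hand side can be made arbitrarily small, because
$V$ has dense range. So $\la D^*v,v\ra=0$ for all $v\in X^{**}$. By
polarization $D^{**}v=-D^*v\in X^*$ for all $v$, and $D$ is weakly compact.
\end{proof}

We do not know a comparable description, in terms of the graph alone, of the
nonlinear operators of infinite order.

\end{document}
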